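# CONSTRAINED NONPARAMETRIC KERNEL REGRESSION: EXACT RATES WHEN A DERIVATIVE CONSTRAINT BINDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighting the responses is a convenient way to make a kernel regression estimate obey a shape restriction. Racine, Parmeter & Du (2009), extending Hall & Huang (2001), state upper bounds on the effect of reweighting when the restriction binds on a hyperplane. We obtain exact orders. We treat the Nadaraya–Watson estimator in any dimension, subject to one homogeneous constant-coefficient differential inequality of any order $d\ge1$ whose slack grows like a power of the distance from the binding set. The kernel has compact support and a positive Fourier transform of exact polynomial decay, and moment, smoothness and bandwidth conditions are imposed. For any such operator binding on a hyperplane, we find the order of the distance between the optimal and uniform weights. For operators that differentiate in one direction, with binding sets transversal or tangential to it, we find the order of the uniform distance between the constrained and unconstrained estimates, away from the boundary in that direction. We also find the width of the region on which the weights vary. At the usual bandwidth, with $d=1$ and quadratic slack, the earlier bound $h^{5/4}$ is replaced by an exact order between $h^2$ and $h^{3/2}$. For $d\ge2$ the earlier bound is false.

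*JEL Classification:* C13, C14. *Date:* January 2027. *Key words and phrases.* Shape restrictions, Tilting, Uniform convergence, Lower bounds.

## 1. Introduction and Overview

Shape restrictions such as monotonicity and concavity are often supplied by theory, and an unrestricted kernel estimate need not respect them. One remedy is to attach a weight to each observation and to move the weights as little as the restriction permits. The estimate then remains a kernel smoother. It is natural to ask how far it has moved, especially when the true function lies on the boundary of the restricted class.

Hall & Presnell (1999) used such weights in density estimation, and Hall & Huang (2001) used them to monotonize a univariate regression estimate. Working with probability weights, Hall & Huang bound the resulting change by $O_p(h^{5/4})$ when the derivative has one quadratic zero. Racine, Parmeter & Du (2009), hereafter RPD, allow signed weights, a quadratic criterion, several regressors and derivatives of any order. Their Theorem 2.2 concerns a constraint that binds on a hyperplane. It bounds the uniform change in the estimate, the width of the region on which the weights vary, and the common perturbation $\Theta$ of the other weights.

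That work appeared in journal form as Du, Parmeter & Racine (2013); the exponents we quote are those of the 2009 version. Related methods cover measurement error (Carroll, Delaigle & Hall 2011) and densities and mass functions (Du, Parmeter & Racine 2024). Mammen, Marron, Turlach & Wand (2001) view constrained smoothers generally as projections. For isotonic projection, Westling, van der Laan & Carone (2020) show that the uniform error on the projection grid cannot increase. We know of no published lower bounds for the multivariate reweighted estimator.

This paper gives matching upper and lower bounds for all three quantities in RPD's theorem. We consider the Nadaraya–Watson estimator, one homogeneous linear constraint with power-law slack, and kernels whose Fourier transform is comparable to $(1+|\omega|)^{-\beta}$. Assumption 2.1 gives the full conditions. The findings are as follows.

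(i) The perturbation $\Theta$ is exactly $n$ times the minimized criterion, which is RPD's test statistic. We find its order for every constant-coefficient operator that binds on a hyperplane.

(ii) For operators of any order that differentiate in one direction, we find the exact order of the uniform change and of the width of the affected region. This class contains every first-order operator. The binding set may be curved or of low dimension, provided that it is transversal or tangential to that direction, and these two cases give different rates. The uniform result generally excludes a boundary strip.

(iii) In the setting of (ii), at the usual bandwidth, imposing a correct constraint increases the uniform error by a power of $n$. The power tends to zero as $\beta$ increases.

The main difficulty is locality. The criterion is global, and a Cauchy–Schwarz bound on the change at one point loses a factor $h^{-r/2}$ in dimension $r$. We instead prove a local inequality for the weights and their Lagrange multiplier. It is modelled on the Caccioppoli inequality of elliptic regularity theory (Giaquinta 1983) and is combined with the classical method of continuity. We also use thresholding from nonlinear approximation (DeVore 1998), and Hall & Huang's idea of adding a local perturbation near the binding set.

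Section 2 defines the estimator and states the theorems. Section 3 evaluates the rates and compares them with RPD's, and Section 4 concludes. All proofs are in Appendix A.

## 2. The Constrained Estimator and its Exact Rates

### 2.1. The Estimator

Let $Y_i=g(X_i)+\varepsilon_i$, $1\le i\le n$, with $X_i\in\mathbb R^r$. For real weights $p=(p_1,\dots,p_n)$ put

$$\hat g(x|p)=\frac{\sum_i np_iY_iK((x-X_i)/h)}{\sum_iK((x-X_i)/h)}.\tag{1}$$

Uniform weights give the unconstrained estimator $\tilde g$. Let $\mathcal J$ be a compact convex set with nonempty interior. Let $L=\sum_{|\mathbf s|\le d}\alpha_{\mathbf s}\partial^{\mathbf s}$ have constant real coefficients and order $d\ge1$. The weights $\hat p$ solve

$$\min_p D(p)=\sum_i(p_i-1/n)^2\quad\text{subject to}\quad\sum_ip_i=1,\qquad L\hat g(\cdot|p)\ge0\ \text{ on }\mathcal J.\tag{2}$$

Write $\hat g=\hat g(\cdot|\hat p)$ and $\Theta=nD(\hat p)$. Throughout, $\lesssim$ and $\asymp$ denote inequalities with nonrandom constants that do not depend on $n$.

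### 2.2. Theoretical Properties

Let $\mathcal X_0\subset\mathbb R^r$ be a closed set that meets the interior of $\mathcal J$ but does not contain $\mathcal J$. Put $\varrho(x)=\operatorname{dist}(x,\mathcal X_0)$. We call $L$ *directional* if it is a polynomial in the derivative along one unit vector $e$. We consider three configurations, each with an integer $j$.

* *Hyperplane.* Here $L$ is arbitrary and $\mathcal X_0$ is a hyperplane. Write $L$ in orthonormal coordinates adapted to $\mathcal X_0$, and let $j$ be the highest power of the normal derivative that occurs.
* *Transversal.* Here $L$ is directional, and for some $c>0$ every segment parallel to $e$ of length $t\le1$ contains a point with $\varrho\ge ct$. Set $j=d$. Closed subsets of finite unions of Lipschitz graphs over $e^\perp$ have this property.
* *Tangential.* Here $L$ is directional and $\mathcal X_0$ is a union of lines parallel to $e$. Set $j=0$.

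The definitions of $j$ agree where the configurations overlap.

**Assumption 2.1.**

(i) The $X_i$ are i.i.d. with density $f$. On a neighborhood of $\mathcal J$, $f$ is positive and $f,g\in C^{d+2}$. The $\varepsilon_i$ are i.i.d. and independent of the $X_i$, with mean zero, positive variance and finite moments of all orders.

(ii) $K$ is a symmetric, compactly supported density with $\hat K(\omega)\asymp(1+|\omega|)^{-\beta}$ for some $\beta>r+d$.

(iii) $Lg\asymp\varrho^q$ on $\mathcal J$ for some $q\ge2$.

(iv) $h\asymp n^{-\alpha}$ with $\alpha>0$. Define

$$\kappa=\beta-d-r/2,\qquad\gamma=r/\kappa\in(0,2),\qquad\sigma=(nh^r)^{-1/2},\qquad\sigma_d=\sigma h^{-d},$$

and define $\delta$ and $A$ by

$$A=\delta^{q+j}=\sigma(\sigma_d/\delta^q)^{\gamma/2}.\tag{3}$$

For some $c>0$ and all large $n$, we have $nh^{r+\gamma d}\ge n^c$ and $\delta^q\ge n^ch^2$.

The radial $C^{2k}$ kernels of Wendland (2005, Theorem 10.35), $k\ge1$, have the decay in (ii) with $\beta=r+2k+1$. For RPD's bandwidth $h\asymp n^{-1/(r+4)}$, condition (iv) reduces to $\gamma d<4$, which always holds when $d\le2$.

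The first theorem concerns the weights under a general operator.

**Theorem 2.1.** *Let Assumption 2.1 hold in the hyperplane configuration, and put*

$$w=\min(1,\sigma_d^{1/q}),\qquad\Theta_n=\sigma^2\int_\delta^w(\sigma_d/t^q)^\gamma\,dt.$$

*(i) With probability tending to one, $\hat p$ exists and is unique. Moreover, $\hat p_i=(1+\Theta)/n$ unless the support of $K((\cdot-X_i)/h)$ contains a point of $\mathcal J$ at which $L\hat g=0$.*

*(ii) $\Theta=O_p(\Theta_n)$, and $\Theta\gtrsim\Theta_n$ with probability tending to one.*

*(iii) With probability tending to one, $\sigma^2w\lesssim\int_{\mathcal J}(\hat g-\tilde g)^2\lesssim\Theta$.*

For directional $L$ let $\mathcal J_\epsilon=\{x:x+te\in\mathcal J\text{ for all }|t|\le\epsilon\}$. Our main result is the following.

**Theorem 2.2.** *Let Assumption 2.1 hold in the transversal or tangential configuration, and fix a sufficiently small $\epsilon>0$. With probability tending to one, the conclusion of Theorem 2.1(i) holds, $\Theta\lesssim A^2$, and the following are true.*

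*(i) For all $x\in\mathcal J_\epsilon$,*

$$|\hat g(x)-(1+\Theta)\tilde g(x)|\lesssim A\{1+\varrho(x)/\delta\}^{-q\gamma/2}+\sigma\sqrt{\log n}.$$

*(ii) The uniform distance has exact order $A$:*

$$\sup_{\mathcal J_\epsilon}|\hat g-\tilde g|\asymp A.$$

*If $\sigma_d=O(1)$ and $\varrho$ is bounded away from zero on $\mathcal J\setminus\mathcal J_\epsilon$, the supremum may be taken over all of $\mathcal J$.*

*(iii) The region on which the weights vary has width*

$$\max\{\varrho(X_i):\hat p_i\ne(1+\Theta)/n\}\asymp\min\{1,(\sigma_d\sqrt{\log n})^{1/q}\}.$$

Equation (3) has an informal explanation. The noise in $L\tilde g$ has size $\sigma_d$, and reducing it to size $\delta^q$ requires relative changes of size $\sigma(\sigma_d/\delta^q)^{\gamma/2}$ in the weights. Creating slack $\delta^q$ within distance $\delta$ of $\mathcal X_0$ requires bending the estimate by $\delta^{q+j}$. The program balances the two costs.

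## 3. Illustrations and Comparison with Earlier Rates

Take $h\asymp n^{-1/(r+4)}$ and $\gamma d<4$. Then $\sigma\asymp h^2$, and (3) gives

$$A\asymp h^{\chi},\qquad\chi=\frac{(q+j)\{4+(2-d)\gamma\}}{2(q+j)+q\gamma}<2.\tag{4}$$

The uniform error of $\tilde g$ is $O_p(h^2\sqrt{\log n})$. Under the conditions of Theorem 2.2, therefore, $\sup_{\mathcal J_\epsilon}|\hat g-g|$ also has exact order $h^\chi$. As $\beta\to\infty$, $\chi\to2$.

For a numerical illustration, let $r=2$, $\mathcal J=[-1,1]^2$ and $K(x)\propto(1-|x|)_+^4(4|x|+1)$, so that $\beta=5$.

| Constraint | $g(x)$ | Configuration | Exact uniform order | Over |
|---|---|---|---|---|
| $\partial_1g\ge0$ | $x_1^3$ | transversal | $h^{21/11}$ | $\mathcal J$ |
| $\partial_1g\ge0$ | $x_1x_2^2$ | tangential | $h^{7/4}$ | $\mathcal J_\epsilon$ |
| $\partial_1^2g\ge0$ | $x_1^4$ | transversal | $h^{8/5}$ | $\mathcal J$ |
| $\partial_1^2g\ge0$ | $x_1^2x_2^2$ | tangential | $h^{4/3}$ | $\mathcal J_\epsilon$ |

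RPD assume that $Lg$ and its gradient vanish on a hyperplane and that its Hessian is nonsingular there. This is impossible when $r\ge2$, because the Hessian annihilates directions within the hyperplane. We read the hypothesis as positivity of the second normal derivative, which gives $q=2$. For $r=1$ no reinterpretation is needed.

### 3.1. First-Order Constraints

When $d=1$, every operator is directional and every hyperplane is transversal or tangential. RPD state the uniform bound $h^{5/4}$. By (4), the exact exponents on $\mathcal J_\epsilon$ are

$$\frac{3(4+\gamma)}{6+2\gamma}\in(9/5,2)\quad\text{(transversal)},\qquad\frac{4+\gamma}{2+\gamma}\in(3/2,2)\quad\text{(tangential)}.$$

Their width $h^{1/8}$ is replaced by the exact order $h^{1/2}(\log n)^{1/4}$.

For a transversal hyperplane, $\Theta$ has order $h^{9/2}$, $h^{9/2}\log n$ or $h^{7(4+\gamma)/(6+2\gamma)}$ according as $\gamma<1/2$, $\gamma=1/2$ or $\gamma>1/2$. This improves their bound $O_p(h^{r+1})$ when $r\le3$ and contradicts it when $r\ge4$.

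### 3.2. Higher-Order Constraints

When $d\ge2$, RPD's stated uniform bound is $O_p(h^{9/4})$ or smaller. Theorem 2.1(iii) gives $\sup_{\mathcal J}|\hat g-\tilde g|\gtrsim h^2$ for every such operator, so that bound fails.

For example, take $r=1$, $g(x)=1+x^4$, $L=\partial^2$ and $K(x)\propto(1-|x|)_+^3(3|x|+1)$. The stated bound is $h^{11/4}$, whereas the exact order is $h^{12/7}$. By Theorem 2.2(iii), the region on which the weights vary does not shrink.

## 4. Concluding Remarks

Under Assumption 2.1, the effect of a binding directional constraint is governed by the single equation (3). Both the smoothness of the kernel and the orientation of the binding set enter the exponent.

The exact orders are proved for a narrower class of smoothers than RPD consider. We have not treated local polynomial estimators, product kernels with $r\ge2$, or kernels whose Fourier transform has zeros. Nor have we treated several simultaneously binding inequalities. For a nondirectional operator such as the Laplacian, we have the exact order of $D(\hat p)$ and bounds in $L_2$, but the exact uniform order remains open.

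## Appendix A. Proofs

Seven lemmas precede the proofs of the theorems. Lemma A.1 relates the weights to Sobolev norms, and Lemma A.2 supplies the multiplier. Lemmas A.3 and A.4 bound the cost of removing noise from above and below. Lemmas A.5–A.7 concern directional operators and give the local estimate behind Theorem 2.2.

**Rescaling.** Replace $x$ by $x/h$, put $x_i=X_i/h$, and keep the names $\mathcal J,f,g,\tilde g$. From now on $L=\sum\alpha_{\mathbf s}h^{d-|\mathbf s|}\partial^{\mathbf s}$. We continue to measure $\varrho$ and $\epsilon$ in the original units, so that $Lg\asymp h^d\varrho^q$. Put

$$N=nh^r=\sigma^{-2},\qquad s_*=h^d\delta^q,\qquad\ell_*=\delta^{j/d}/h.$$

The positive constants $c,C$ may change from line to line. For large $n$,

$$A=s_*\ell_*^d=\sigma(\sigma/s_*)^{\gamma/2},\qquad\min\{1/\delta,\ \delta/h,\ \sigma/s_*,\ A/\sigma,\ s_*/h^{d+2}\}\ge n^c.\tag{A1}$$

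Indeed, $\delta^{q+j+q\gamma/2}=\sigma^{\gamma/2}(nh^{r+\gamma d})^{-1/2}$, $\delta^2\ge\delta^q\ge n^ch^2$, and $(\sigma/s_*)^{1+\gamma/2}=\ell_*^d\ge(\delta/h)^d$.

For $u,v\in\mathbb R^n$ define

$$\langle u,v\rangle=\frac1N\sum_iu_iv_i,\qquad\hat f=\frac1N\sum_iK(\cdot-x_i),\qquad Tu=\frac1{N\hat f}\sum_iu_iY_iK(\cdot-x_i).$$

Thus $\tilde g=T\mathbf 1$ and $\hat g(\cdot|p)=T(np)$.

For $k\in\mathbb Z^r$ let $Q_k=k+[0,1)^r$, and let $\chi_k=\chi_0(\cdot-k)\ge0$ be a smooth, compactly supported partition of unity. Put $U_k(u)^2=N^{-1}\sum_{x_i\in Q_k}u_i^2$. Let $U_k^+$ be the maximum of $U_l$ over $|l-k|\le C$. Let $\mathcal P$ be convolution on $\mathbb Z^r$ with a sufficiently large fixed negative power of $1+|k|$. On nonnegative sequences $\mathcal P^2\lesssim\mathcal P$, and $U^+\lesssim\mathcal PU$.

**Small cubes.** Divide each $Q_k$ into congruent cubes $F$ of side $b$, where $Nb^r$ is of the order of a small positive power of $n$. By Assumption 2.1(iv) we can arrange that

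$$\Delta:=b^\kappa\le n^{-c}h^d.\tag{A2}$$

Put $\bar\beta=\lceil\beta\rceil$. Below, a polynomial has degree less than $\bar\beta$, and $V_i$ denotes either $1$ or $Y_i$. With probability tending to one,

$$\frac1N\sum_{x_i\in F}V_i^2\pi(x_i)^2=(1+o(1))\int_F\pi^2f\,E(V^2|x)\,dx,\tag{A3}$$

uniformly over polynomials $\pi$ and cubes within distance $c/h$ of $\mathcal J$. To see this, apply Rosenthal's inequality to the entries of each normalized Gram matrix. Their centered $p$th moments are $O((Nb^r)^{-p/2})$, and there are $O(n)$ cubes. We work on this event. For $V=1$ it involves only the design.

**A norm.** Define

$$\|\psi\|=\inf\{\|\psi_0\|_{H^\beta}+\Delta^{-1}\|\psi_1\|_{C^d}:\psi=\psi_0+\psi_1\},\qquad\|\psi\|_k=\|\chi_k\psi\|.$$

The Sobolev space $H^\beta$ is an algebra that embeds in $C^d$. Functions in $C^{\bar\beta}$ are multipliers on it, and composition with a smooth function vanishing at zero preserves its bounded sets (Runst & Sickel 1996). It follows that $\|\psi\|_{C^d}\lesssim\|\psi\|$, $\|\psi\phi\|\lesssim\|\psi\|\|\phi\|$ and $\|\psi\phi\|\lesssim\|\psi\|\|\phi\|_{C^{\bar\beta}}$. We use $\|\cdot\|_k$ only for $k$ within a bounded distance of $\mathcal J$.

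**Lemma A.1.** *On the event (A3) the following hold.*

*(a) $\|\hat f\|_k+\|1/\hat f\|_k\lesssim1$ and $\|Tu\|_k\lesssim U_k^+(u)$. Also $\sup_{Q_k}|\hat fTu|\lesssim U_k^+(u)$.*

*(b) For a finite signed measure $\lambda$ on $\mathcal J$, set*

$$\zeta(y)=\int L\{K(\cdot-y)/\hat f\}\,d\lambda,\qquad z_i=V_i\zeta(x_i),$$

$$U_k=U_k(z),\qquad\Lambda_k=\int\chi_k\,d|\lambda|,\qquad W=\mathcal P(U+\Delta\Lambda).$$

*Then $|\int L\psi\,d\lambda|\lesssim\sum_k\|\psi\|_kW_k$.*

*(c) In (b) take $V=Y$, and put $H_k=\sup_{Q_k}|\hat fTz|$. If $\psi$ is supported within a bounded distance of $k$ and each of its derivatives is $O(1)$, then*

$$\Big|\int L\psi\,d\lambda\Big|\lesssim(\mathcal PH)_k+o(1)W_k+\Delta(\mathcal P\Lambda)_k.$$

*Proof of Lemma A.1.* Consider the seminorm given by $[\psi]^2=\sum_Fb^r\inf_\pi\sup_F|\psi-\pi|^2$. We first show that

$$[\partial^\alpha K(x-\cdot)]\lesssim\Delta\qquad(|\alpha|\le d),\tag{A4}$$

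uniformly in $x$. The dyadic Fourier piece of $\partial^\alpha K$ at frequency $2^m$ has $L_2$ norm $O(2^{-m\kappa})$. If $b2^m\le1$, the Sobolev–Poincaré inequality on each $F$ bounds its seminorm by $C(b2^m)^{\bar\beta}2^{-m\kappa}$. If $b2^m>1$, the Sobolev inequality on cubes of side comparable to $2^{-m}$ gives $C(b2^m)^{r/2}2^{-m\kappa}$. Since $r/2<\kappa<\bar\beta$, summation gives (A4).

(a) Let $\mu=N^{-1}\sum u_iV_i\delta_{x_i}$, restricted to the cells near $k$. Let $\phi$ be the piecewise polynomial with $\int_F\pi\phi=\int_F\pi\,d\mu$ for all $F$ and $\pi$. By Cauchy–Schwarz and (A3),

$$\|\phi\|_{L_2(F)}+b^{-r/2}|\mu|(F)\lesssim\Big(N^{-1}\sum_{x_i\in F}u_i^2\Big)^{1/2}.$$

Hence $\|K*\phi\|_{H^\beta}\lesssim U_k^+$. Since $\mu-\phi$ annihilates piecewise polynomials, (A4) gives $\|K*(\mu-\phi)\|_{C^d}\lesssim\Delta U_k^+$.

Taking $u=V=1$ writes $\hat f$ locally as $f_0+f_1$, with $\|f_0\|_{H^\beta}\lesssim1$ and $\|f_1\|_{C^d}\lesssim\Delta$. In this case polarization of (A3) shows that $\phi-f(k)$ is $o(1)$ locally in $L_2$. So $f_0-f(k)$ is $o(1)$ locally in $H^\beta$. In particular, $f_0$ and $\hat f$ are bounded below near $k$. The composition property and the identity $1/\hat f=1/f_0-f_1/(f_0\hat f)$ now prove (a).

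(b) Put $\nu(\psi)=\int L(\psi/\hat f)\,d\lambda$. This is a sum of terms $\int\partial^\alpha\psi\,d\lambda_\alpha$ with $|\alpha|\le d$ and $|\lambda_\alpha|\lesssim|\lambda|$. By (A4) and Minkowski's inequality, the seminorm of $\zeta$ restricted to $Q_k$ is $O(\Delta(\mathcal P\Lambda)_k)$. Applying (A3) to the approximating polynomials gives

$$\|\zeta\|_{L_2(Q_k)}\lesssim U_k+\Delta(\mathcal P\Lambda)_k\lesssim W_k.\tag{A5}$$

Each $x^\alpha K$ is $K$ times a smooth compactly supported function. Thus $|\partial^\alpha\hat K|\lesssim(1+|\omega|)^{-\beta}$, and so $|\partial^\alpha(1/\hat K)|\lesssim(1+|\omega|)^\beta$. Consequently any $\psi_0\in H^\beta$ supported near $k$ equals $K*\phi$, where for every fixed $m$

$$\|(1+|\cdot-k|)^m\phi\|_2\lesssim\|\psi_0\|_{H^\beta}.$$

By (A5), $|\nu(\psi_0)|=|\int\zeta\phi|\lesssim\|\psi_0\|_{H^\beta}W_k$. For $\psi_1$ supported near $k$ we have $|\nu(\psi_1)|\lesssim\|\psi_1\|_{C^d}(\mathcal P\Lambda)_k$. Apply these bounds to a splitting of $\hat f\chi_k\psi$, with both parts cut off near $k$, and sum over $k$.

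(c) Write $\psi=K*\phi_1$ and $\phi_1=K*\phi_2$. The functions $\phi_1(k+\cdot)$ and $\phi_2(k+\cdot)$ have bounded Schwartz seminorms. The expansion of $\hat f$ in (a) and the bounds in (b) give

$$\int L\psi\,d\lambda=\nu(\hat f\psi)=f(k)\int\zeta\phi_1+o(1)W_k+O(\Delta(\mathcal P\Lambda)_k).$$

Next, on each $F$ replace $\zeta$ by its approximating polynomial and $\phi_1$ by a constant. Polarization of (A3), with (A5), gives

$$\int\phi_2\hat fTz=\frac1N\sum_iY_i^2\zeta(x_i)\phi_1(x_i)=f(k)E(Y^2|k)\int\zeta\phi_1+o(1)W_k+O(\Delta(\mathcal P\Lambda)_k).$$

The left side is $O((\mathcal PH)_k)$, and $E(Y^2|k)$ is bounded below. Comparing the two displays proves (c). □

For $t\in[0,1]$ consider the auxiliary program

$$\min_z\tfrac12\langle z,z\rangle\quad\text{subject to}\quad S:=L\{g+t(\tilde g-g)+Tz\}\ge0\ \text{ on }\mathcal J.\tag{A6}$$

**Lemma A.2.** *For large $n$, (A6) has a unique solution $z$, and there is a finite measure $\lambda\ge0$ on $\mathcal J$ such that*

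$$\langle z,u\rangle=\int LTu\,d\lambda\quad\text{for all }u,\qquad\int S\,d\lambda=0.\tag{A7}$$

*The set of all such pairs $(t,\lambda)$ is connected in the weak-star topology, and $\lambda=0$ when $t=0$. If $t=1$ and $D_0:=h^r\langle z,z\rangle<1$, then (2) has a unique solution, and*

$$\Theta=\frac{D_0}{1-D_0},\qquad n\hat p=(1+\Theta)(\mathbf 1+z),\qquad\hat g=(1+\Theta)(\tilde g+Tz).\tag{A8}$$

*Proof of Lemma A.2.* Some $u^0$ satisfies $LTu^0\ge1$ on $\mathcal J$. Otherwise separation in $C(\mathcal J)$ gives a probability measure $\lambda$ that annihilates every $LTu$, so $U=0$ in Lemma A.1(b). Choose $\psi(x)=\exp(h\xi\cdot x)$, with $\xi$ fixed so that $L\psi$ has one sign and size $h^d$. The lemma gives $h^d\lesssim\Delta$, contrary to (A2).

Slater's condition therefore holds and gives (A7). In particular, $z$ and $\lambda$ are related as in Lemma A.1(b), with $V=Y$.

A fixed multiple of $u^0$ is feasible for all $t$, and $\lambda(\mathcal J)\le\langle z,u^0\rangle$. Hence the masses are bounded uniformly in $t$, and the set of pairs is compact. Its fibers over $[0,1]$ are nonempty and convex, so it is connected. At $t=0$ we have $z=0$, and hence $\lambda=0$.

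At $t=1$, the vector $\mathbf 1+z$ is the projection of $\mathbf 1$ on the cone $\{v:LTv\ge0\}$. Thus $\langle\mathbf 1+z,z\rangle=0$, so its mean and mean square both equal $1-D_0$. The vector $v=(\mathbf 1+z)/(1-D_0)$ has mean one and is the projection of $\mathbf 1/(1-D_0)$ on the same cone. Among vectors of mean one, squared distances from two constant vectors differ by a constant. Therefore $v=n\hat p$, and $\Theta=n^{-1}\sum v_i^2-1=D_0/(1-D_0)$. □

For the next lemma define

$$G_V=\frac1N\sum_i\{V_iK(\cdot-x_i)-EV_iK(\cdot-x_i)\},$$

$$|\psi|_M=\inf\{M^{-r/2}\|\psi_0\|_{H^\beta}+M^\kappa\|\psi_1\|_{C^d}:\psi=\psi_0+\psi_1\}.$$

**Lemma A.3.** *Fix $c_0>0$. For every sufficiently large $p$, uniformly in $1\le M^r\le Nn^{-c_0}$, in $k$ near $\mathcal J$ and in $v>0$,*

$$P\{|\chi_kG_V|_M>\sigma(C+v)\}\le\exp(-cM^rv^2)+C_pn^{-2}v^{-p}.$$

*Proof of Lemma A.3.* We use Einmahl & Li (2008, Theorem 4). For independent centered elements $\xi_i$ of a separable Banach space, with finite $p$th moments and $p>2$, it gives

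$$P\Big\{\Big|\sum\xi_i\Big|\ge2E\Big|\sum\xi_i\Big|+v\Big\}\le e^{-v^2/(3\Sigma)}+C_pv^{-p}\sum E|\xi_i|^p.$$

Here $\Sigma$ is the supremum of $\sum E\Phi(\xi_i)^2$ over functionals $\Phi$ of norm at most one. Apply this to $\chi_kG_V/\sigma$ with the norm $|\cdot|_M$.

Splitting at frequency $M$ gives $|\chi_kK(\cdot-y)|_M\lesssim M^{r/2}$. Hence $\sum E|\xi_i|_M^p\lesssim n(\sigma M^{r/2})^p\le n^{-2}$ for large $p$. Also $|\Phi(\chi_k(K*\phi))|\lesssim M^{-r/2}\|\phi\|_2$. By duality, $\int\Phi(\chi_kK(\cdot-y))^2dy\lesssim M^{-r}$, so $\Sigma\lesssim M^{-r}$.

It remains to prove $E|\chi_kG_V|_M\lesssim\sigma$. Use a compactly supported orthonormal wavelet basis of class $C^{\bar\beta+1}$ (Meyer 1992). A function with coefficients $c_{ml}$ at levels $m\ge0$ has squared $H^\beta$ norm comparable to $\sum4^{m\beta}c_{ml}^2$. Its $C^d$ norm is at most $C\sum_m2^{m(d+r/2)}\max_l|c_{ml}|$.

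At level $m$, only $O(2^{mr})$ wavelets $\phi$ meet the support of $\chi_k$. For each of them, the function $y\mapsto\int\phi\chi_kK(\cdot-y)$ has $L_2$ norm $O(2^{-m\beta})$ and supremum $O(2^{-m(\beta-r/2)})$. Both bounds follow from Parseval's identity, the decay of $\hat K$ and the vanishing moments of the wavelets. Write the coefficients of $\chi_kG_V$ as $\sigma2^{-m\beta}\xi_{ml}$. Rosenthal's inequality gives

$$E|\xi_{ml}|^p\lesssim1+(2^{mr}/N)^{p/2-1}.$$

Put into $\psi_0$ all terms with $2^m\le M$. Add those with $M<2^m\le N^{1/r}$ and $|\xi_{ml}|>(2^m/M)^{\kappa/2}$. For large $p$,

$$\sigma^{-2}E\|\psi_0\|_{H^\beta}^2\lesssim M^r+\sum_{2^m>M}2^{mr}(2^m/M)^{-(p-2)\kappa/2}\lesssim M^r.$$

At levels with $2^{mr}>N$ we have $E\max_l|\xi_{ml}|\lesssim2^{mr/2}N^{1/p-1/2}$. Since $\kappa>r/2$, the remainder satisfies

$$\sigma^{-1}E\|\psi_1\|_{C^d}\lesssim\sum_{2^m>M}2^{-m\kappa}(2^m/M)^{\kappa/2}+N^{1/p-\kappa/r}\lesssim M^{-\kappa}.\qquad\square$$

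**Splitting the estimation error.** Put $\bar g=K*(fg)/K*f$. Then

$$\tilde g-\bar g=(G_Y-\bar gG_1)/\hat f,\qquad\|\bar g\|_k\lesssim1,\qquad L\bar g=Lg+O(h^{d+2}).\tag{A9}$$

Lemma A.3 with $M^r=\log n$, and a union bound, show that with probability tending to one

$$\|\tilde g-\bar g\|_{C^d(\mathcal J)}\lesssim\sigma\sqrt{\log n}.\tag{A10}$$

For fixed $R\ge1$ and $\tau>0$, define on all of $\mathbb Z^r$

$$s_k=h^d\{\delta+\varrho(k)/R\}^q,\qquad a_k(\tau)=\sigma\max\{(\sigma/(\tau s_k))^{\gamma/2},\sqrt{\log n}\}.$$

Apply Lemma A.3 with $\sigma M^{r/2}=a_k(\tau)$, as (A1) permits. Cut off both parts of each splitting near $k$, sum over $k$, and use (A9). With probability tending to one,

$$\tilde g-g=Z_0+Z_1,\qquad\|Z_0\|_k\lesssim a_k(\tau),\qquad|LZ_1|\lesssim\tau s_k\ \text{ on }\operatorname{supp}\chi_k.\tag{A11}$$

The bias is included in $Z_1$. The constants do not depend on $R$ or $\tau$.

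**Lemma A.4.** *Let $\mathcal K$ be a nonrandom set of indices with $Q_k\subset\mathcal J$. Let $M$ be a positive integer with $M^{\beta-d}\lesssim h^{-d}$. On (A3), outside an event of probability $O(1/|\mathcal K|)$, every $u$ with $S=L(\tilde g+Tu)\ge0$ on $\mathcal J$ satisfies*

$$\sigma M^{-\kappa}\lesssim\operatorname*{avg}_{k\in\mathcal K}\Big[\int_{Q_k}S+\min\Big\{M^{-\kappa-r/2}U_k^+(u),\ M^d\int_{Q_k}|Tu|\Big\}\Big].$$

By (A1), the condition on $M$ holds whenever $\sigma M^{-\kappa}\gtrsim s_*$.

*Proof of Lemma A.4.* Fix a nonzero function $\phi=(\nabla^2)^{\bar\beta}\phi_0$ with $\phi_0\in C_c^\infty((0,1)^r)$. In each $Q_k$ place $M^r$ copies $\phi_m=\phi(M(\cdot-y_m))$ with disjoint supports.

Apply Lemma A.1(b) with $V=1$ and $d\lambda=\phi_mdx$. Take $\psi=(L_d^*\phi)(M(\cdot-y_m))$, where $L_d$ is the principal part of $L$. The function $L_d^*\phi$ is nonzero, as its Fourier transform shows. Thus $\int\phi_mL\psi\asymp M^{d-r}$, while $\|\psi\|\lesssim M^{\beta-r/2}$. Since $\Delta=o(M^{d-\beta})$, we obtain

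$$\Big(N^{-1}\sum_i\zeta(x_i)^2\Big)^{1/2}\gtrsim M^{-\kappa-r}.$$

Given the design, $\int\phi_mL\tilde g=N^{-1}\sum Y_i\zeta(x_i)$ therefore has standard deviation at least $c\sigma M^{-\kappa-r}$. Its fourth moment is at most a constant times the square of its second moment. By the Paley–Zygmund inequality, its absolute value exceeds $c\sigma M^{-\kappa-r}$ with conditional probability at least $c$.

The proportions of such exceedances in the different cells are conditionally finitely dependent. By Chebyshev's inequality, outside an event of probability $O(1/|\mathcal K|)$,

$$\operatorname*{avg}_{k\in\mathcal K}\sum_m\Big|\int\phi_mL\tilde g\Big|\gtrsim\sigma M^{-\kappa}.$$

Now substitute $L\tilde g=S-LTu$. In each cell, $\sum_m|\int\phi_mS|\lesssim\int_{Q_k}S$. For any signs, $\sum\pm\phi_m$ has $L_2$ norm $O(1)$ and $H^{-2\bar\beta}$ norm $O(M^{-2\bar\beta})$. Its $H^{d-\beta}$ norm is therefore $O(M^{d-\beta})$. Lemma A.1(a) gives

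$$\sum_m\Big|\int\phi_mLTu\Big|\lesssim(M^{d-\beta}+\Delta)U_k^+\lesssim M^{-\kappa-r/2}U_k^+.$$

Integration by parts gives the other bound in the minimum. □

In the next three lemmas $L$ is directional. Assumption 2.1 is invariant under rotations, so we take $e=e_1$. Convolution with a function of one variable acts on the first coordinate. For a given length $\ell\ge1$, write

$$(\mathcal My)_k=\ell^{-1}\sum_{|m|\le C\ell}y_{k+me_1}.$$

**Lemma A.5.** *Let $0<\ell\lesssim1/h$, and let $I\subset[-\ell,\ell]$ be an interval of length at least $c\ell$. There are functions $\rho$, supported in $I$, and $\theta$, supported in $[-\ell,\ell]$, such that*

$$\psi=\rho*\psi+L(\theta*\psi),\qquad|\rho^{(m)}|\lesssim\ell^{-1-m},\qquad|\theta^{(m)}|\lesssim\ell^{d-1-m}\quad(0\le m<d).\tag{A12}$$

*If also $\ell\ge1$, then in the notation of Lemma A.1(b),*

$$\Big|\int\partial_1^m\psi\,d\lambda\Big|\lesssim\ell^{d-m}\sum_k\|\psi\|_k\{\mathcal M(W+\ell^{-d}\mathcal P\Lambda)\}_k\qquad(0\le m<d).\tag{A13}$$

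*Proof of Lemma A.5.* Rescale to $\ell=1$. The leading coefficient of $\ell^dL$ is then fixed, and the others are bounded. Fix a nonnegative smooth bump on $I$. Let $\rho$ be this bump times the element of $\ker L^*$ for which $\int\rho y=y(0)$ for all $y\in\ker L^*$. The relevant Gram matrix is positive definite, and its inverse is uniformly bounded by compactness.

Let $\theta$ be the convolution of the forward fundamental solution of $L$ with the unit mass at zero minus $\rho$. The condition on $\rho$ makes $\theta$ vanish outside $[-1,1]$. This proves (A12).

For (A13), apply (A12) to $\chi_k\psi$ and differentiate $m$ times. Bound the term containing $\rho^{(m)}$ by total variation, and the term containing $\theta^{(m)}$ by Lemma A.1(b). Then sum over $k$. □

From now on $(t,z,\lambda)$ is as in Lemma A.2, and $U,\Lambda,W$ refer to this triple. Put $\Gamma_k=\int\chi_kLg\,d\lambda\ge0$.

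**Lemma A.6.** *Assume (A11). Let $1\le\ell\lesssim1/h$ and $R_1,R_2\ge1$. Let $\mathcal B$ be a lattice box of half-length $R_1\ell$ in direction $e_1$ and half-width $R_2$ in the other directions. Write $C\mathcal B$ for a concentric enlargement. Then*

$$\sum_{\mathcal B}(U^2+\Gamma)\lesssim\sum_{C\mathcal B}\Big[\tau s\Lambda+\Big(\frac{\mathcal PU}{R_2}+a(\tau)\Big)W+\frac{\mathcal PU+a(\tau)}{R_1}\big(W+\mathcal MW+\ell^{-d}\mathcal{MP}\Lambda\big)\Big].$$

*Proof of Lemma A.6.* Take a smooth product cutoff $\eta\ge0$, supported in $C\mathcal B$ and equal to one on $\operatorname{supp}\chi_k$ for all $k\in\mathcal B$. It can be chosen so that

$$\|\nabla\eta\|_{C^{\bar\beta}}\lesssim R_1^{-1}+R_2^{-1},\qquad\|\partial_1^i\eta\|_{C^{\bar\beta}}\lesssim(R_1\ell)^{-i}.$$

Put $\psi=Tz+tZ_0$ and $(\eta z)_i=\eta(x_i)z_i$. Since $S$ vanishes $\lambda$-almost everywhere, (A7) gives

$$\begin{aligned}\langle z,\eta z\rangle+\int\eta Lg\,d\lambda={}&-t\int\eta LZ_1\,d\lambda-t\int L(\eta Z_0)\,d\lambda\\&+\int L\{T(\eta z)-\eta Tz\}\,d\lambda+\int\{L(\eta\psi)-\eta L\psi\}\,d\lambda.\end{aligned}$$

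The left side is at least $\sum_{\mathcal B}(U^2+\Gamma)$. The first two terms on the right are bounded using (A11) and Lemma A.1(b).

For the third term, we may replace $\eta$ by $\eta-\eta(k)$ in the expression in braces. Lemma A.1(a) then gives $\|T(\eta z)-\eta Tz\|_k\lesssim(R_1^{-1}+R_2^{-1})U_k^+$, and Lemma A.1(b) applies.

Finally, $L(\eta\psi)-\eta L\psi$ is a fixed linear combination of the functions

$$h^{d-i-m}\partial_1^m(\psi\,\partial_1^i\eta),\qquad i\ge1,\quad i+m\le d.$$

Apply (A13), noting that $h^{d-i-m}\ell^{d-m}(R_1\ell)^{-i}\lesssim R_1^{-1}$. □

Define

$$a_k=a_k(1),\qquad\ell_k=\max\{1,(a_k/s_k)^{1/d}\}.$$

For large $n$ we have $a_k\le A$ and $\ell_k\le\ell_*$. Let $\mathcal B_k$ be the box centered at $k$ with $\ell=\ell_k$, $R_1=R$ and $R_2=R^{1/(2r)}$.

**Lemma A.7.** *In the transversal and tangential configurations there is a fixed $R$ such that, with probability tending to one, for all $(t,\lambda)$ and all $k$,*

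$$\operatorname*{avg}_{\mathcal B_k}U^2\lesssim a_k^2,\qquad\Lambda_k\lesssim a_k\ell_k^d.$$

*Proof of Lemma A.7.* Constants are independent of $R$ and $\tau$ until these are chosen.

*Step 1: averaging.* The quantity $\delta+\varrho/R$ changes by $O(\delta)$ on $C\mathcal B_k$. In the transversal case this follows from $h\ell_k\le\delta$. In the tangential case $\varrho$ is constant along $e_1$. Under any shift $l$, the same quantity changes by at most $\delta|l|$.

Hence any fixed product $\omega$ of powers of $a,s,\ell$ is comparable to $\omega_k$ on $C\mathcal B_k$, and $\omega_{k+l}\lesssim(1+|l|)^C\omega_k$. Let $y\ge0$ and $p\in\{1,2\}$, and suppose that $\operatorname{avg}_{\mathcal B_k}y^p\le\omega_k$ for all $k$. Then, for $\mathcal M$ of length $O(\ell_k)$,

$$\operatorname*{avg}_{C\mathcal B_k}\{(\mathcal Py)^p+(\mathcal{MP}y)^p\}\lesssim\omega_k.\tag{A14}$$

Indeed, the translate of $C\mathcal B_k$ by $l$ is covered by $O((1+|l|)^C)$ boxes $\mathcal B_m$, each with $|\mathcal B_m|\omega_m\lesssim(1+|l|)^C|\mathcal B_k|\omega_k$. Jensen's inequality and the decay of $\mathcal P$ give (A14).

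*Step 2: a provisional bound.* Put

$$\mathcal N(\lambda)=\max_k\,a_k^{-2}\operatorname*{avg}_{\mathcal B_k}(U^2+s\Lambda).$$

Only finitely many boxes contribute, so $\mathcal N$ is continuous in $\lambda$. Suppose that $\mathcal N\le E$ for a fixed number $E\ge1$. Since $a/s\le\ell^d$, (A14) gives

$$\operatorname*{avg}_{C\mathcal B_k}(\mathcal PU)^2\lesssim Ea_k^2,\qquad\operatorname*{avg}_{C\mathcal B_k}\mathcal P\Lambda\lesssim Ea_k\ell_k^d.$$

Apply (A13) with $m=0$, $\psi=\chi_k$ and $\ell=\ell_k$. Because $|\mathcal B_k|\lesssim R^{3/2}\ell_k$ and $\Delta\ell_k^d=o(1)$, we get

$$\Lambda_k\lesssim R^{3/2}Ea_k\ell_k^d.\tag{A15}$$

The same bound holds for $\mathcal P\Lambda$. Multiplying it by the bound for the average gives, for large $n$,

$$\operatorname*{avg}_{C\mathcal B_k}(\ell_k^{-d}\mathcal P\Lambda)^2\lesssim R^{3/2}E^2a_k^2,\qquad\operatorname*{avg}_{C\mathcal B_k}W^2\lesssim Ea_k^2.$$

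For $\tau\le1$, Lemma A.6 and Cauchy–Schwarz now yield

$$a_k^{-2}\operatorname*{avg}_{\mathcal B_k}(U^2+\Gamma)\lesssim\tau E+\tau^{-1}E^{1/2}+\tau^{-1}R^{-1/(4r)}E^{3/2}.\tag{A16}$$

*Step 3: recovering $s\Lambda$.* If $\varrho(l)>\delta$, then $s_l\Lambda_l\lesssim\Gamma_l$. Otherwise $s_l\asymp s_*$, $a_l\asymp A$ and $\ell_l\asymp\ell_*$. For such $l$ near $\mathcal J$, apply (A12) to $\chi_l$ at a length comparable to $\ell_*$.

In the transversal case, choose $I$ so that $\varrho\gtrsim\delta$ on the support of $\rho*\chi_l$. In the tangential case $\ell_*=1/h$, and we choose $I$ so that this support misses $\mathcal J$. In both cases Lemma A.1(b) and $s_*\ell_*^d=A$ give

$$s_l\Lambda_l\lesssim(\mathcal{MP}\Gamma)_l+a_l(\mathcal MW)_l.$$

Combining this with (A14) and (A16), we find that $\mathcal N\le E$ implies

$$\mathcal N\le C\{\tau E+\tau^{-1}E^{1/2}+\tau^{-1}R^{-1/(4r)}E^{3/2}\}.$$

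*Step 4: continuity.* Choose first $\tau$ small, then $E$ large, then $R$ large, so that the right side is at most $E/2$. These choices are nonrandom, and we work on the corresponding event (A11). On that event $\mathcal N$ never equals $E$. It vanishes at $t=0$, and the set of pairs $(t,\lambda)$ is connected. Hence $\mathcal N<E$ throughout. This and (A15) prove the lemma. □

*Proof of Theorem 2.1.* Choose coordinates so that $\mathcal X_0=\{x_1=0\}$ and the origin is interior to $\mathcal J$. Take $R=1$ in the definition of $s_k$, and $t=1$ in (A6).

*Upper bounds.* Let $L_j$ be the operator in the other variables $x'$ that multiplies $\partial_1^j$ in $L$. In the original units, choose a signed exponential $y(x')$ with $L_jy>0$. Choose $\phi_0\in C_c^\infty(-2,2)$ with $\phi_0^{(j)}=1$ on $[-1,1]$, and put

$$\phi(x)=c_0\delta^{q+j}\phi_0(x_1/\delta)y(x').$$

The original operator maps this function to $c_0\delta^q\{\phi_0^{(j)}(x_1/\delta)L_jy+O(\delta)\}$. For small fixed $c_0$, after rescaling, we therefore have $L(g+\phi)\gtrsim s_k$ on $\mathcal J\cap\operatorname{supp}\chi_k$. Also $\|\phi\|_k\lesssim A\,1\{\varrho(k)\le3\delta\}$.

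We need a version of (A11) without the logarithm. Fix a small $\tau$, and put $t_k=\tau s_k/\sigma$ and $M_k=\max(1,t_k^{-1/\kappa})$. Let $y_k$ be the infimum of $\|\psi_0\|_{H^\beta}$ over splittings of $\chi_kG_V$ with $\|\psi_1\|_{C^d}\le\tau s_k$. Lemma A.3 with $M=vM_k$ gives, for small $c'$,

$$P\{y_k>\sigma M_k^{r/2}v^{\kappa+r/2}\}\le P\{|\chi_kG_V|_M\ge\sigma v^\kappa\}\lesssim v^{-p\kappa}\qquad(1\le v\le n^{c'}).$$

With $M=1$ it gives $P(y_k>0)\lesssim t_k^{-p}$. Take $c'$ as small as needed, and then $p$ large. On an event of probability tending to one, $y_k\lesssim n^{c'(\kappa+r/2)}a_k$ for all $k$. The second moment of $y_k$ on that event is $O(\sigma^2\min\{t_k^{-\gamma},t_k^{-2}\})$.

Construct $Z_0,Z_1$ from these splittings as before. Put $v_k=\|Z_0-\phi\|_k$ near $\mathcal J$, and $v_k=0$ elsewhere. Summing the moment bounds, and using $A^2\delta\lesssim\Theta_n$, gives

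$$h^r\sum_kv_k^2=O_p(\Theta_n).$$

By (A2) and $a_k/s_k\le h^{-d}$, we also have $\Delta(\mathcal Pv)_k=o(s_k)$ uniformly in $k$.

For small $\tau$, $L(g+\phi+Z_1)\gtrsim s_k$. Thus (A7) and Lemma A.1(b) yield

$$\langle z,z\rangle+c\sum_ks_k\Lambda_k\le\Big|\int L(Z_0-\phi)\,d\lambda\Big|\lesssim\Big(\sum_kv_k^2\Big)^{1/2}\langle z,z\rangle^{1/2}+o(1)\sum_ks_k\Lambda_k.$$

Hence $D_0=O_p(\Theta_n)$, where $\Theta_n\le A^2\to0$. Formula (A8) gives the upper bound in (ii). It also gives (i), because $z_i=0$ unless the support of $K(\cdot-x_i)$ meets the support of $\lambda$. Lemma A.1(a), applied to $u=n\hat p-\mathbf 1$, gives the upper bound in (iii).

*Lower bounds.* Keep this $u$, so that $\Theta=h^r\langle u,u\rangle$, and put $S=L\hat g$. For $\delta\le v\le c_0w$, let $\mathcal K_v$ index the cells inside the slab $\{v<x_1<2v,\ |x'|<c\}$, described in the original units. Let $\mathcal K_v'$ index the cells of a fixed enlargement inside $\mathcal J\cap\{v/2<x_1<3v\}$.

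A cutoff $\eta$ between these slabs can be chosen with $|L^*\eta|\lesssim h^dv^{-j}$. We have

$$\int\eta S=\int\eta L\bar g+\int(L^*\eta)(\tilde g-\bar g+Tu).\tag{A17}$$

By (A9), (A10) and $\sigma\sqrt{\log n}=o(v^{q+j})$,

$$\operatorname*{avg}_{\mathcal K_v}\int_{Q_k}S\lesssim h^dv^q+h^dv^{-j}m_v,\qquad m_v:=\operatorname*{avg}_{\mathcal K_v'}\int_{Q_k}|Tu|.\tag{A18}$$

If $m_v\le v^{q+j}$, apply Lemma A.4 with $\sigma M^{-\kappa}$ comparable to a sufficiently large multiple of $h^dv^q$. Such an integer $M$ exists if $c_0$ is small. We obtain

$$\operatorname*{avg}_{\mathcal K_v'}U^+(u)\gtrsim\sigma(\sigma_d/v^q)^{\gamma/2}.$$

If $m_v>v^{q+j}$, the same bound follows from Lemma A.1(a) and (3).

Each slab has at least $n^c$ cells, so with probability tending to one this bound holds for all $v=2^m\delta\le c_0w$. Square it and sum over these boundedly overlapping slabs. This gives $\Theta\gtrsim\Theta_n$.

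Finally take $v=c_0w$ and $M=1$, and use the second term of the minimum in Lemma A.4. With (A18) this gives $\sigma\lesssim c_0^q\sigma+m_v$. For small $c_0$, therefore, $m_v\gtrsim\sigma$. Cauchy–Schwarz gives the lower bound in (iii). □

*Proof of Theorem 2.2.* Fix $R$ as in Lemma A.7, and take $t=1$. Any lattice segment parallel to $e_1$ can be covered by boxes $\mathcal B_k$ centered on it, with overlap at most two. Thus

$$\operatorname{avg}U^2\lesssim A^2\ \text{ on each such segment of length at least }c\ell_*,\qquad\Lambda_k\lesssim A\ell_*^d.\tag{A19}$$

In particular $\Delta\Lambda_k=o(A)$, and the first bound also holds for $\mathcal PU$ and $W$. Summing over lines gives $D_0\lesssim A^2$. Hence (A8) applies, $\Theta\lesssim A^2$, and the conclusion of Theorem 2.1(i) follows as before.

**(i)** Let $x\in Q_k\cap\mathcal J$. Lemmas A.1(a) and A.7 give

$$|Tz(x)|\lesssim a_k\ell_k^{1/2}.\tag{A20}$$

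This suffices if $\ell_k=1$. Otherwise $a_k=s_k\ell_k^d$. Take $x\in\mathcal J_\epsilon$ and put $\psi=\tilde g+Tz-\bar g$.

The segment $I$ through $x$, parallel to $e_1$ and of half-length $\epsilon\ell_k$, lies in $\mathcal J$. On it $L\psi\ge-L\bar g\ge-Cs_k$, so $|L\psi|\le L\psi+2Cs_k$. Integrating against a cutoff gives, on the middle half $I'$ of the segment,

$$\int_{I'}|L\psi|\lesssim\ell_k^{-d}\int_I|\psi|+\ell_ks_k.$$

Now (A12), Lemma A.7 and (A10) give

$$|\psi(x)|\lesssim\ell_k^{-1}\int_I|\psi|+\ell_k^ds_k\lesssim a_k.$$

Therefore $|Tz(x)|\lesssim a_k$, which proves (i) by (A8).

**(ii)** The upper bound on $\mathcal J_\epsilon$ follows from (i). Under the additional conditions in (ii), on $\mathcal J\setminus\mathcal J_\epsilon$ we have $s_k\asymp h^d$, $a_k\asymp\sigma\sqrt{\log n}$ and $\ell_k\lesssim(\log n)^{1/(2d)}$. There the bound (A20) is $o(A)$. We prove the lower bound in four steps.

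*Step 1: the weights change by order $A$ near $\mathcal X_0$.* Choose a point of $\mathcal X_0$ interior to $\mathcal J$. At the nearest lattice point center a box $\mathcal B$ of half-length $c_0\ell_*$ and half-width $\delta/h$. Take $c_0$ small enough that all the fixed enlargements used below lie in $\mathcal J$. On them $\varrho\lesssim\delta$.

Use (A17) with $u=z$ and a cutoff satisfying $|L^*\eta|\lesssim\ell_*^{-d}$. By (A19), the average of $S$ over the concentric half-size box is $O(s_*)$. Apply Lemma A.4 to that box, with $\sigma M^{-\kappa}$ comparable to a large multiple of $s_*$. This gives $\operatorname{avg}_{\mathcal B}U^2\gtrsim A^2$.

*Step 2: the multiplier is large somewhere.* Apply Lemma A.6 to $\mathcal B$, with $\ell=c_0\ell_*/R_1$, $R_2=\delta/h$, and a new splitting (A11) with $\tau\ge1$. Let $\Lambda^*$ be the maximum of $\mathcal P\Lambda$ on a sufficiently large fixed enlargement of $\mathcal B$. By (A19),

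$$A^2\lesssim\{\tau^{-\gamma/2}+R_1^{-1}+o(1)\}A^2+(\tau+R_1^{d-1})s_*\Lambda^*.$$

Taking $\tau$ and $R_1$ large and fixed gives $\Lambda^*\gtrsim A\ell_*^d$. Now $\Lambda\lesssim A\ell_*^d$ everywhere, and the kernel of $\mathcal P$ is summable. So some $l$ within a bounded distance of the enlarged box has $\Lambda_l\gtrsim A\ell_*^d$.

*Step 3: the multiplier decreases along the line through $l$.* Apply (A12) to $\chi_l$. In the tangential case, choose $I$ so that $\rho*\chi_l$ vanishes on $\mathcal J$.

In the transversal case, use the length $B\ell_*$, with $B$ a large constant. Choose $I$ so that $\varrho\gtrsim B\delta$ on the support of $\rho*\chi_l$. The $L_1$ norm of $\rho$ is bounded independently of $B$, so Lemma A.7 gives

$$\Big|\int\rho*\chi_l\,d\lambda\Big|\lesssim\{B^{-q\gamma/2}+o(1)\}A\ell_*^d.$$

For large fixed $B$ this is at most $\Lambda_l/2$.

In either case, $\psi=\ell_*^{1-d}\,\theta*\chi_l$ satisfies $|\int L\psi\,d\lambda|\gtrsim A\ell_*$. Each of its derivatives is $O(1)$. It is supported in a tube $\mathcal T$ of bounded width and length $O(\ell_*)$.

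*Step 4: the estimate moves.* Apply Lemma A.1(c) to each $\chi_k\psi$. By (A19) the error terms sum to $o(A\ell_*)$, so

$$A\ell_*\lesssim\sum_{k\in\mathcal T}(\mathcal PH)_k.$$

Cells contained in $\mathcal J_\epsilon$ contribute at most $C\ell_*\sup_{\mathcal J_\epsilon}|Tz|$. Cells at distance at least $c/h$ from the tube contribute $o(A\ell_*)$, by the decay of $\mathcal P$. In the transversal case these are all the cells.

In the tangential case, $H$ vanishes beyond a bounded distance from $\mathcal J$. By convexity, each line close to the tube has $O(\epsilon/h)$ further cells on which $H\ne0$. By Cauchy–Schwarz and (A19), their total contribution is $O(\epsilon^{1/2}A\ell_*)$, with a constant independent of $\epsilon$.

For small $\epsilon$ we conclude that $\sup_{\mathcal J_\epsilon}|Tz|\gtrsim A$. Since $\Theta=O(A^2)$, (A8) completes the proof of (ii).

**(iii)** By (A8), $\hat p_i\ne(1+\Theta)/n$ exactly when $z_i\ne0$.

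Suppose that $x\in\mathcal J$ and $\varrho(x)^q\ge C_1\sigma_d\sqrt{\log n}$, with $C_1$ large. For $k$ near $x$ we then have $a_k=\sigma\sqrt{\log n}$ and $\ell_k=1$. Lemmas A.1(a) and A.7, with (A9) and (A10), give

$$S(x)\ge ch^d\varrho(x)^q-C\sigma\sqrt{\log n}>0.$$

Thus $x$ is outside the support of $\lambda$. Since $z_i\ne0$ only within a bounded rescaled distance of that support, the upper bound follows.

For the lower bound, put $v=c_0\min\{1,(\sigma_d\sqrt{\log n})^{1/q}\}$ with $c_0$ small. Join an interior point of $\mathcal J$ in $\mathcal X_0$ to an interior point outside $\mathcal X_0$. This segment contains a point with $\varrho=v$. Near it we can choose at least $n^c$ points $x\in\mathcal J$ with $v/2\le\varrho(x)\le2v$ and with disjoint kernel windows. By (A1), the exponent $c$ does not depend on $c_0$.

Given the design, the variables $L\tilde g(x)$ at these points are independent. Lemma A.1(b), with $V=1$ and a unit mass at $x$, shows that each has standard deviation at least $c\sigma$. The function $\zeta$ is bounded, so each has Berry–Esseen error $O(\sigma)$.

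The conditional mean of $L\tilde g(x)$ is $L\bar g(x)+L\{(G_g-\bar gG_1)/\hat f\}(x)$, where $G_g$ is defined with $V_i=g(x_i)$. The derivatives of $G_g$ and $G_1$ at $x$, up to order $d$, have second moments $O(\sigma^2)$. By Markov's inequality, with probability tending to one the conditional mean is at most $Cc_0^q\sigma\sqrt{\log n}$ at half or more of the points. At each of those points,

$$P\{L\tilde g(x)<0\mid x_1,\dots,x_n\}\ge n^{-Cc_0^{2q}}-O(\sigma).$$

For small $c_0$, independence shows that with probability tending to one $L\tilde g(x)<0$ at one of the points. Feasibility then forces $z_i\ne0$ for some $x_i$ in its kernel window. This observation has $\varrho(x_i)\gtrsim v$, which proves (iii). □
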